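# Normality of the Multiplier Rule in Multiobjective Optimization for Almost All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak multiobjective optimization problems on open subsets of $R^n$ with $m_1$ objectives, finitely many inequality constraints and $m_3\le n$ equality constraints, all of class $C^k$. Let $\nu=n+1-\max\{m_3,1\}$ be the order of smoothness required by Sard's theorem. We prove that if $2k\ge \nu+m_1$, then for almost every right-hand side every local solution satisfies the multiplier rule with a non-zero multiplier for the objectives. For the componentwise order and $3\le m_1\le\nu$ this becomes false as soon as $2k<\nu+m_1-3$. In that range the smoothness needed is therefore, up to an absolute constant, the arithmetic mean of Sard's exponent and the number of objectives.

Keywords: *Multiobjective optimization, multiplier rule, normality, Sard's theorem*

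AMS subject classification: 90C29, 90C46, 58K05

## 1. Introduction

Let $X\subseteq R^n$ be open, let $f_i:X\to R^{m_i}$ $(i=1,2,3)$ be of class $C^k$, and let $K_1\subseteq R^{m_1}$ be a convex cone with non-empty interior. We assume $m_1\ge1$, $m_2+m_3\ge1$ and $m_3\le n$. To each right-hand side $b=(b_2,b_3)\in R^{m_2}\times R^{m_3}$ there belongs the problem

$(\mathrm P_b)$ Weakly $K_1$-maximize $f_1(x)$ subject to $x\in X$, $f_2(x)\ge b_2$, $f_3(x)=b_3$.

A feasible point $x_0$ is a *local solution* if no feasible $x$ in some neighbourhood of $x_0$ satisfies $f_1(x)\in f_1(x_0)+\operatorname{int}K_1$.

Continuing the work of Hestenes [10] and Nieuwenhuis [14], Breckner [5: Theorem 4.1] established a multiplier rule for every derived convex cone at a local solution. For the derived cone $f'(x_0)(R^n)$, where $f=(f_1,f_2,f_3)$, it provides a non-zero vector $(\lambda_1,\lambda_2,\lambda_3)\in K_1^*\times R^{m_2}_+\times R^{m_3}$ such that

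$$\sum_{i=1}^3\langle f_i'(x_0)d,\lambda_i\rangle=0\quad\text{for all } d\in R^n,\qquad \langle f_2(x_0)-b_2,\lambda_2\rangle=0. \tag{1.1}$$

If $\lambda_1=0$, the objectives do not occur in (1.1) at all. We call $x_0$ *normal* if (1.1) can be satisfied with $\lambda_1\ne0$, and *abnormal* otherwise. Our question is how smooth $f$ must be in order that, for almost every $b$, all local solutions of $(\mathrm P_b)$ be normal. No constraint qualification is assumed.

The classical answer, in the manner of Spingarn and Rockafellar [18], comes from Sard's theorem [17]. Put

$$\nu=n+1-\max\{m_3,1\}.$$

If $k\ge\nu$, then for almost every $b$ the active constraints have independent gradients at every feasible point. Bates' theorem [3] allows $C^{\nu-1,1}$ in place of $C^\nu$, and Whitney's examples [20] show that this route leads no further.

Better results are known in special situations. Clarke [7] treated one objective under inequality constraints by differentiating the monotone value function. Definable data are treated in [4], and Rifford [16] used optimality to obtain conclusions of Sard type for sub-Riemannian minimizers. Sard theorems for nonsmooth functions, with applications to Pareto optimization, are given in [2].

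With several objectives, each $(\mathrm P_b)$ usually has a continuum of solutions with different objective values, and one null set of right-hand sides has to serve for all of them. The present paper contains three results.

Firstly, we prove that the condition

$$k\ \ge\ \frac{\nu+m_1}{2} \tag{1.2}$$

is sufficient, whatever the number of inequality constraints (Theorem 4.1). Only right-hand sides are discarded. For each remaining $b$, every local solution is normal.

Secondly, for $K_1=R^{m_1}_+$ and $3\le m_1\le\nu$ we construct counterexamples whenever $k<(\nu+m_1-3)/2$ (Theorem 5.1). In this range each variable and each objective thus costs half a derivative, up to a bounded total error. For $m_1\ge\nu$ and the same cone, Sard's exponent is exact. We do not close the remaining gap of $3/2$, and for one or two objectives we do not claim that (1.2) is optimal.

Thirdly, the tool behind (1.2) is a theorem of Sard type (Theorem 3.2) which also applies to marginal functions. There a variable that has been maximized out costs at most half a derivative (Corollary 3.3).

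The number in (1.2) can be explained as follows. Suppose that there is one constraint $g$ and that $g'$ vanishes at the solutions considered. Optimality forces the variation of $g$ to be bounded by the *square* of the variation of $f_1$. In the directions annihilated by $f_1'$ one expects $f_1$ to be flat of order $k$, and hence $g$ to be flat of order $2k$. In the remaining directions, at most $m_1$ in number, $g$ should be flat of order $k$. This suggests the bound $(n+m_1)/(2k)$ for the dimension of the set of exceptional values.

The difficulty is that flatness holds only along certain submanifolds, and the higher the order of flatness, the less smooth they are. We overcome it by working with a whole flag of submanifolds, one for each order of smoothness. The use of submanifolds of least dimension goes back to Morse [13]; see also [12].

## 2. Notations and preliminaries

The dual cone of $K_1$ is $K_1^*=\{\lambda\mid\langle y,\lambda\rangle\ge0\text{ for all }y\in K_1\}$. The relations $\ge$ and $>$ between vectors are understood componentwise. A *null set* is a set of Lebesgue measure zero. Orders of smoothness are integers, and submanifolds are embedded. A *rational ball* is an open ball with rational centre and radius.

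We need two known results. The first follows from [8: Theorem 3.4.3].

**Proposition 2.1.** *Let $c$ be a $C^k$ mapping $(k\ge1)$ from an open subset of $R^n$ into $R^q$, and let $0\le\rho<q$. If $q>n$ or $k(q-\rho)\ge n-\rho$, then $c$ maps the set $\{\operatorname{rank}c'\le\rho\}$ onto a null set.*

The second is a form of the Kneser–Glaeser theorem on rough composition (see [1]). We include the proof because we need the error estimate.

**Proposition 2.2.** *Let $e\ge1$, $s\ge0$ and $l=e+s$. Let $\tau:U\to V$ be a $C^e$ mapping between open subsets of Euclidean spaces, and let $E\subseteq U$ be non-empty and compact. Let $\varphi:V\to R$ be a $C^l$ function whose derivatives of order $\le s$ vanish on $\tau(E)$. Then there is a $C^l$ function $\tilde\varphi$ on $U$ whose derivatives of order $\le s$ vanish on $E$ and for which*

$$\varphi(\tau(w))=\tilde\varphi(w)+O(\operatorname{dist}(w,E)^l)\quad\text{near }E.$$

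**Proof.** For $a\in E$ introduce the following Taylor polynomials: $T_a$ is that of $\tau$ at $a$ of degree $e$; $S_a$ is that of $\varphi$ at $\tau(a)$ of degree $l$; and $P_a$ is that of $S_a\circ T_a$ at $a$ of degree $l$. Neither $S_a$ nor $P_a$ has terms of degree $\le s$.

We have $S_a'(y)=O(\|y-\tau(a)\|^s)$ and $\tau(w)-T_a(w)=o(\|w-a\|^e)$. Therefore

$$\varphi(\tau(w))=P_a(w)+o(\|w-a\|^l)$$

uniformly in $a\in E$. It follows that $P_a-P_{a'}=o(\|a-a'\|^l)$ on the ball of radius $\|a-a'\|$ about $a$. By scaling and the equivalence of norms on polynomials of degree $\le l$,

$$\partial^\alpha(P_a-P_{a'})(a)=o(\|a-a'\|^{l-|\alpha|})\qquad(|\alpha|\le l)$$

uniformly on $E$. Under these conditions Whitney's extension theorem [19] yields a $C^l$ function $\tilde\varphi$ with Taylor polynomial $P_a$ at each $a\in E$. It has the required properties ∎

## 3. Minimal flags and a theorem of Sard type

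Let $k\ge3$ and $\emptyset\neq A\subseteq R^N$. Submanifolds

$$A\subseteq M_2\subseteq M_3\subseteq\dots\subseteq M_{k-1}\subseteq R^N$$

are said to form a *minimal flag* over $A$ if the following conditions hold for each $j$:

i) $M_j$ is of class $C^j$;

ii) no non-empty relatively open subset of $A$ lies in a $C^j$ submanifold of $M_j$ of smaller dimension.

Fix such a flag, a point $a\in A$, and for each $j$ a $C^j$ chart of $M_j$ around $a$. Derivatives and smoothness of functions on $M_j$ always refer to this chart, also for orders exceeding $j$. Near $a$, distances in the charts are comparable with Euclidean distances.

For $j-1\le l\le k-1$ let $J(j,l)$ be the set of $C^l$ functions, defined near $a$ in $M_j$, whose derivatives of order $\le l-j+1$ vanish on $A$. These sets have three properties.

(J$_1$) *If $l\ge j$ and the derivatives of order $\le l-j$ of a $C^l$ function $\varphi$ vanish on $A$, then $\varphi\in J(j,l)$.*

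Indeed, a derivative of order $l-j$ is a $C^j$ function vanishing on $A$. By ii) and the implicit function theorem, its gradient vanishes on $A$ as well.

(J$_2$) *If $\varphi\in J(j,l)$ and $|\alpha|\le l-j+1$, then $\partial^\alpha\varphi\in J(j,l-|\alpha|)$.*

(J$_3$) *If $j\ge3$ and $\varphi\in J(j,l)$, then there is a $\tilde\varphi\in J(j-1,l)$ such that $\varphi(w)=\tilde\varphi(w)+O(\operatorname{dist}(w,A)^l)$ for $w\in M_{j-1}$ near $a$.*

Property (J$_2$) is immediate. For (J$_3$), apply Proposition 2.2 to the inclusion $M_{j-1}\to M_j$, with $e=j-1$, $s=l-j+1$, and with $E$ the closure of a small neighbourhood of $a$ in $A$. Then use (J$_1$) on $M_{j-1}$.

The next proposition estimates these functions at points reached by ascending the flag in shorter and shorter steps.

**Proposition 3.1.** *Let $\varphi\in J(j,l)$, $0<r<1$ and $t=r^{2-2/k}$. Let $w_i\in M_i$ $(2\le i\le j)$ lie in a sufficiently small neighbourhood of $a$ and satisfy*

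$$\|w_i-w_{i-1}\|\le C_0r^{i-1}\qquad(3\le i\le j). \tag{3.1}$$

*Then the following assertions hold, with constants independent of $r$ and of the points:*

(i) *If $\operatorname{dist}(w_2,A)\le C_0r$, then $\varphi(w_j)=O(r^l)$.*

(ii) *If $\operatorname{dist}(w_2,A)\le C_0t$ and $l\ge j$, then $\varphi(w_j)=O(r^{2l-2})$.*

**Proof.** Note that $r^2\le t\le r$ and that $t^i\le r^{2i-2}$ for $1\le i\le k$. We use induction on $j$. For $j=2$ the derivatives of $\varphi$ of order $\le l-1$ vanish on $A$. Hence $\varphi(w_2)=O(\operatorname{dist}(w_2,A)^l)$, which gives both assertions.

Let $j\ge3$ and $s=l-j+1$. Taylor's formula in the chart of $M_j$ gives

$$|\varphi(w_j)|\le C\sum_{|\alpha|\le s}|\partial^\alpha\varphi(w_{j-1})|\,r^{2|\alpha|}+Cr^{(j-1)(s+1)}. \tag{3.2}$$

By (J$_2$) and (J$_3$) there are functions $\varphi_\alpha\in J(j-1,l-|\alpha|)$ with

$$\partial^\alpha\varphi(w_{j-1})=\varphi_\alpha(w_{j-1})+O\big(\operatorname{dist}(w_{j-1},A)^{l-|\alpha|}\big).$$

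Here $l-|\alpha|\ge j-1$, and the distance is $O(r)$ in case (i) and $O(t)$ in case (ii). By the induction hypothesis, $\partial^\alpha\varphi(w_{j-1})$ is $O(r^{l-|\alpha|})$ in case (i) and $O(r^{2(l-|\alpha|)-2})$ in case (ii). So the sum in (3.2) has the asserted order.

The positive integers $j-1$ and $s+1$ have sum $l+1$, so their product is at least $l$. In case (ii) both are at least $2$, and their product is at least $2(l-1)$. This settles the last term of (3.2) ∎

**Theorem 3.2.** *Let $N,p\ge1$, $k\ge2$ and $2k\ge N+p$. On an open set $\Omega\subseteq R^N$ let $F:\Omega\to R^p$ and $g:\Omega\to R$ be of class $C^k$, and let $\Phi$ be a vector function of class $C^{k-1}$. Suppose that $g'$ and $\Phi$ vanish on a set $\Sigma\subseteq\Omega$ and that, for some constant $C$,*

$$g(w)-g(x)\le C\big(\|\Phi(w)\|^2+\|F(w)-F(x)\|^2\big)\quad\text{for all }x\in\Sigma,\ w\in\Omega. \tag{3.3}$$

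*Then $g(\Sigma)$ is a null set.*

**Proof.** If $k\ge N$, Proposition 2.1 applies. If $p=1$, split a relatively compact part of $\Sigma$ into $O(r^{-1})$ sets on which $F$ varies by at most $r$. By (3.3), $g$ varies by $O(r^2)$ on each of them, and the assertion follows. So assume $N>k$ and $p\ge2$. Then $k>p$, and in particular $k\ge3$.

Call a set *large* if its image under $g$ is not null, and suppose that $\Sigma$ is large. Put $M_k=\Omega$. For $j=k-1,\dots,2$ choose successively a $C^j$ submanifold $M_j\subseteq M_{j+1}$ of least dimension such that $\Sigma\cap M_j$ is large. There is a large set $A_0\subseteq\Sigma\cap M_2$ on which each derivative $(F|M_j)'$ has constant rank $\rho_j$.

Remove from $A_0$ all rational balls whose intersection with $A_0$ is not large. The remaining set $A$ is non-empty, and all its non-empty relatively open subsets are large. Hence $M_2,\dots,M_{k-1}$ form a minimal flag over $A$. Fix $a\in A$. We shall reach a contradiction by showing that some neighbourhood of $a$ in $A$ is not large.

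Choose the chart of $M_j$ in the form $(u,z)$, where $u$ consists of $\rho_j$ components of $F$ and $z$ consists of Cartesian coordinates. Since the rank equals $\rho_j$ on $A$, we have $\partial_zF=0$ on $A$. Thus, in the chart of $M_j$,

$$\text{the entries of }\partial_zF\text{ belong to }J(j,j-1). \tag{3.4}$$

By (J$_1$),

$$\text{the components of }g'\text{ and }\Phi,\text{ restricted to }M_{k-1},\text{ belong to }J(k-1,k-1). \tag{3.5}$$

Proposition 3.1(i), with all $w_i$ equal, now gives

$$\|g'(w)\|+\|\Phi(w)\|=O(\operatorname{dist}(w,A)^{k-1})\quad\text{for }w\in M_2\text{ near }a.$$

Let $x,x'\in A$ be near $a$, with coordinates $(u,z)$ and $(u',z')$ in $M_2$. Let $w_2\in M_2$ have the coordinates $(u,z')$. Integrating along the coordinate segment from $x'$ to $w_2$, we obtain

$$g(w_2)-g(x')=O(\|u-u'\|^k),\qquad \Phi(w_2)=O(\|u-u'\|^{k-1}). \tag{3.6}$$

Write $\rho=\rho_2$ and $N_2=\dim M_2$. We distinguish three cases. In each of them we bound $g(x')-g(x)$ from above. Interchanging $x$ and $x'$ then bounds its absolute value.

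*Case 1: $\rho=p$.* Here $F(w_2)=F(x)$, so (3.3) and (3.6) give $g(x')-g(x)=O(\|u-u'\|^k)$. Divide the $u$-space into cubes of side $r$. The image under $g$ of a neighbourhood of $a$ in $A$ then has outer measure $O(r^{k-p})$, which tends to zero with $r$.

*Case 2: $\rho<p$ and $N_2=N$.* Now $M_2$ is open and its chart is of class $C^k$. By ii), every $C^2$ function vanishing on $A$ has zero gradient on $A$. Repeated application shows that the derivatives of $\partial_zF$ of order $\le k-2$ vanish on $A$. Hence $F(w_2)-F(x)=O(\|z-z'\|^k)$, and (3.3) and (3.6) give

$$g(x')-g(x)=O\big(\|u-u'\|^k+\|z-z'\|^{2k}\big).$$

Use boxes with sides $r^2$ in the $u$-directions and $r$ in the $z$-directions. There are $O(r^{-N-\rho})$ of them. The outer measure in question is therefore $O(r^{2k-N-\rho})$, which tends to zero.

*Case 3: $\rho\le p-1$ and $N_2\le N-1$.* Put $t=r^{2-2/k}$, and use boxes with sides $t$ in the $u$-directions and $r$ in the $z$-directions. We claim that

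$$g(x')-g(x)=O(r^{2k-2})\quad\text{whenever }x,x'\text{ lie in the same box}. \tag{3.7}$$

Let $\pi_j$ be the mapping which, in the chart of $M_j$, replaces the $u$-coordinates of a point by those of $x$. It fixes $x$, is of class $C^1$ with derivative bounded independently of $x$, and satisfies

$$\|\pi_j(w)-w\|=O(\|F(w)-F(x)\|). \tag{3.8}$$

Let $\gamma_2:[0,1]\to M_2$ be the coordinate segment from $x$ to $w_2$, and put

$$\gamma_j=\pi_j\circ\gamma_{j-1}\qquad(3\le j\le k-1).$$

Each $\gamma_j$ is a $C^1$ path in $M_j$ which starts at $x$ and has length $O(r)$. The $u$-coordinates of $M_j$ are constant along it.

We show by induction that, uniformly in $\sigma\in[0,1]$,

$$F(\gamma_j(\sigma))-F(x)=O(r^j)\qquad(2\le j\le k-1). \tag{3.9}$$

Assume this for all indices smaller than $j$; for $j=2$ nothing is assumed. By (3.8) the points $\gamma_2(\sigma),\dots,\gamma_j(\sigma)$ satisfy (3.1). Moreover $\operatorname{dist}(\gamma_2(\sigma),A)=O(r)$. By (3.4) and Proposition 3.1(i), we have $\partial_zF=O(r^{j-1})$ along $\gamma_j$. Integration along $\gamma_j$ gives (3.9).

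Put $w_j=\gamma_j(1)$. These points satisfy (3.1), and $\operatorname{dist}(w_2,A)\le\|w_2-x'\|=O(t)$. From (3.9), (3.5) and Proposition 3.1(i) we get

$$F(w_{k-1})-F(x)=O(r^{k-1}),\qquad\Phi(w_{k-1})=O(r^{k-1}).$$

Hence (3.3) yields

$$g(w_{k-1})-g(x)\le O(r^{2k-2}). \tag{3.10}$$

It remains to compare $g(w_{k-1})$ with $g(x')$. By (3.6),

$$g(w_2)-g(x')=O(t^k)=O(r^{2k-2}).$$

For $3\le j\le k-1$ let $w$ be any point of the coordinate segment in $M_j$ from $w_{j-1}$ to $w_j$. The sequence $w_2,\dots,w_{j-1},w,\dots,w$, continued up to the index $k-1$, satisfies (3.1). By (3.5) and Proposition 3.1(ii), $g'(w)=O(r^{2k-4})$. The segment has length $O(r^2)$, so

$$g(w_j)-g(w_{j-1})=O(r^{2k-2}).$$

Together with (3.10), these estimates prove (3.7).

The number of boxes is $O(r^{-N_2-\rho(1-2/k)})$. Since $p\ge2$, we have

$$N_2+\rho\Big(1-\frac2k\Big)\le N-1+(p-1)\Big(1-\frac2k\Big)<N+p-2\le 2k-2.$$

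By (3.7) the outer measure again tends to zero with $r$. So all three cases are contradictory ∎

Before returning to $(\mathrm P_b)$ we note a consequence for marginal functions.

**Corollary 3.3.** *Let $Z$ be a compact $l$-dimensional $C^\infty$ manifold without boundary. Let $\varphi:R^p\times Z\to R$ be of class $C^k$ with $k\ge2$, and put $V(y)=\max_{z\in Z}\varphi(y,z)$.*

(i) *If $k\ge p+l/2$, then the values of $V$ at those $y$ for which $\partial_y\varphi(y,z)=0$ at some maximizer $z$ form a null set.*

(ii) *If $k\ge p+(l(p+1)+p)/2$, then the values of $V$ at those $y$ where Clarke's generalized gradient of $V$ contains $0$ form a null set.*

**Proof.** (i) Work in a product of relatively compact coordinate balls. Let $\Sigma$ be the set of pairs $(y,z)$ described in (i). Then $\varphi'=0$ on $\Sigma$. For $(y,z)\in\Sigma$ and any $(y',z')$ in the product,

$$\varphi(y',z')-\varphi(y,z)\le\varphi(y',z')-\varphi(y,z')\le\|\partial_y\varphi(y',z')\|\,\|y'-y\|+C\|y'-y\|^2 .$$

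So Theorem 3.2 applies with $N=p+l$, $g=\varphi$, $F(y,z)=y$ and $\Phi=\partial_y\varphi$.

(ii) The generalized gradient is the convex hull of the vectors $\partial_y\varphi(y,z)$, where $z$ runs through the maximizers [6]. By Carathéodory's theorem it suffices to apply (i) to the function $\sum_{i=0}^p\sigma_i^2\varphi(y,z_i)$ on $R^p\times Z^{p+1}\times S^p$, where $\sigma$ lies on the unit sphere $S^p$. Its marginal function is again $V$ ∎

Sard's theorem, applied to the same functions, would require $k\ge p+l$ and $k\ge 2p+l(p+1)$, respectively. The passage from (i) to (ii) follows an idea of Rifford [15]; compare also [2].

## 4. The multiplier rule in normal form

We use the assumptions and notations of Section 1.

**Theorem 4.1.** *Let $f$ be of class $C^k$, where $2k\ge\nu+m_1$ or $k\ge\nu$. Then there is a null set $E\subseteq R^{m_2}\times R^{m_3}$ with the following property. For every $b\notin E$ and every local solution $x_0$ of $(\mathrm P_b)$ there exists a vector*

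$$(\lambda_1,\lambda_2,\lambda_3)\in(K_1^*\setminus\{0\})\times R_+^{m_2}\times R^{m_3}$$

*satisfying* (1.1).

**Proof.** Let $x_0$ be an abnormal local solution of $(\mathrm P_b)$. Let $c:X\to R^q$ consist of $f_3$ and of those components of $f_2$ which are active at $x_0$. Then $c(x_0)$ is a subvector of $b$, and there are only finitely many possibilities for $c$. So it suffices to fix $c$ and to prove that the values $c(x_0)$ arising in this way form a null set. We may assume $q\le n$.

Let $T$ be the cone of all $d\in R^n$ with $f_3'(x_0)d=0$ along which the active components of $f_2$ have non-negative derivatives. There is a $d\in T$ such that

$$f_1'(x_0)d\in\operatorname{int}K_1 .$$

Otherwise the separation theorem would give a $\lambda_1\in K_1^*\setminus\{0\}$ with $\langle f_1'(x_0)d,\lambda_1\rangle\le0$ on $T$. By Farkas' lemma $x_0$ would then be normal.

Split $c$ into $c^0$ and $y$. Here $c^0$ collects the components whose derivative along $d$ is zero, and $y$ collects those whose derivative along $d$ is positive. All components of $y$ come from $f_2$. The rule (1.1) holds with $\lambda_1=0$ and $(\lambda_2,\lambda_3)\ne0$. Evaluating it at $d$ shows that the multipliers belonging to $y$ vanish. Hence the gradients of the components of $c^0$ are linearly dependent at $x_0$. In particular $q\ge\max\{m_3,1\}$, so that

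$$N:=n-q+1\le\nu .$$

If $k\ge\nu$, Proposition 2.1 finishes the proof. So let $k<\nu$ and $2k\ge\nu+m_1$. Then $k\ge2$. Since $2k\ge n-q+2$, Proposition 2.1 also disposes of the points where $\operatorname{rank}c'\le q-2$. We are left with the case

$$\operatorname{rank}c'(x_0)=q-1.$$

Write $c^0=(v,g)$, where $g$ is a scalar component whose gradient at $x_0$ is a linear combination of the gradients of the components of $v$. Then $(v,y)$ has rank $q-1$ at $x_0$. We complete it by $N$ Cartesian coordinates $\xi$ to a $C^k$ chart $(v,y,\xi)$ on a rational ball, and from now on we work in this chart. We have

$$\partial_yg(x_0)=0,\qquad\partial_\xi g(x_0)=0, \tag{4.1}$$

and the $v$-component of $d$ is zero.

Put $G=(f_1,y)$. Let $K$ be the product of $\operatorname{int}K_1$ with the open positive orthant of the $y$-space. Then $G'(x_0)d\in K$. Since $K$ is open, we may replace $d$ by a rational vector with zero $v$-component for which this still holds.

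Choose a rational ball $B_0\ni x_0$ with closure in the chart, and a number $\eta>0$, such that the following conditions are satisfied:

(a) For each $x\in B_0$ the closed ball of radius $\eta$ about $G'(x)d$ lies in $K$.

(b) If $x\in B_0$, $v(x)=v(x_0)$ and $G(x)\in G(x_0)+K$, then $g(x)\ne g(x_0)$.

Condition (b) can be met because a point near $x_0$ violating it would be feasible and would improve on $x_0$. Next choose $\delta>0$ and a rational ball $B\ni x_0$ such that

$$B+[0,\delta]d\subseteq B_0,\qquad\operatorname{diam}G(B)<\eta\delta.$$

For $x\in B$ put $\tau(x)=\|G(x)-G(x_0)\|/\eta$, and consider the set

$$H=\{x+\tau d\mid x\in B,\ v(x)=v(x_0),\ \tau(x)<\tau\le\delta\}.$$

It is connected, because it is a union of segments each of which meets its convex subset $(B\cap\{v=v(x_0)\})+\delta d$. For the points of $H$, condition (a) gives

$$G(x+\tau d)-G(x_0)=\int_0^\tau\Big(G'(x+\sigma d)d+\frac{G(x)-G(x_0)}{\tau}\Big)\,d\sigma\in K .$$

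By (b), the function $g-g(x_0)$ has constant sign on $H$. Choose $\epsilon\in\{-1,1\}$ so that $\epsilon(g-g(x_0))<0$ on $H$.

Put $\Phi(x)=g'(x)d$. This function is of class $C^{k-1}$, and $\Phi(x_0)=0$ by (4.1). Letting $\tau\downarrow\tau(x)$ and using Taylor's formula, we obtain

$$\epsilon(g(x)-g(x_0))\le\tau(x)|\Phi(x)|+C_1\tau(x)^2$$

for all $x\in B$ with $v(x)=v(x_0)$. Consequently there is a positive integer $C$ such that

$$\epsilon(g(x)-g(x_0))\le C\big(\Phi(x)^2+\|f_1(x)-f_1(x_0)\|^2\big) \tag{4.2}$$

for all $x\in B$ with $v(x)=v(x_0)$ and $y(x)=y(x_0)$.

The splitting $c=(v,g,y)$, the chart, and $d,B,\epsilon,C$ range over a countable set. Fix them. Let $\Sigma$ be the set of all $x_0\in B$ for which $\partial_\xi g(x_0)=0$, $\Phi(x_0)=0$ and (4.2) hold. This set is closed in $B$, so $c(\Sigma)$ is $\sigma$-compact.

For fixed values of $(v,y)$ apply Theorem 3.2 in the variables $\xi$, with $F=f_1$ and with $\epsilon g$ in place of $g$. This is allowed since $2k\ge N+m_1$. It shows that the corresponding section of $c(\Sigma)$ is a null subset of $R$. By Fubini's theorem $c(\Sigma)$ is null in $R^q$. The countably many sets $c(\Sigma)$ contain all the remaining values $c(x_0)$ ∎

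## 5. The necessity of the smoothness assumption

We now show that the dependence on both $\nu$ and $m_1$ in (1.2) is unavoidable. The construction combines two known devices: adding functions whose sets of critical values sum to an interval, as in Grinberg [9], and changing different components on disjoint shells around the cubes of a Cantor set, in the spirit of Kaufman [11].

**Theorem 5.1.** *Let $K_1=R^{m_1}_+$ and $k\ge1$. Suppose that one of the following conditions holds:*

(i) $k<\min\{m_1,\nu\}$;

(ii) $3\le m_1\le\nu$ *and* $2k<\nu+m_1-3$.

*Then there is a $C^k$ mapping $f$ on $R^n$ such that $(\mathrm P_b)$ has an abnormal global solution for every $b$ in a non-empty open set.*

**Proof.** It suffices to construct $C^k$ mappings $F:R^\nu\to R^{m_1}$ and $g:R^\nu\to R$, a set $\Sigma\subseteq R^\nu$ and a vector $d$ such that $g(\Sigma)=[-1,0]$ and, for every $x_0\in\Sigma$,

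$$g'(x_0)=0,\qquad F'(x_0)d>0,\qquad g(x)<g(x_0)\ \text{ whenever }F(x)>F(x_0). \tag{5.1}$$

To see this, take $f_1=F$. If $m_3\ge1$, add variables $v\in R^{m_3-1}$ and put $f_3=(v,g)$ and $f_2=0$. If $m_3=0$, put $f_2=(g,0,\dots,0)$. Give the zero components of $f_2$ negative right-hand sides, and give $g$ a right-hand side in $(-1,0)$. The last property in (5.1) yields a global solution. By the first two, evaluating (1.1) at $d$ forces $\lambda_1=0$.

We begin with a function of one variable. Let $L\ge2$ and $B>L^k$ be integers. We claim that there is a strictly increasing $C^k$ function $h:R\to R$ whose derivative vanishes on a Cantor set $\Gamma$ with

$$h(\Gamma)=\Big\{\sum_{l\ge1}i_lB^{-l}\ \Big|\ i_l\in\{0,\dots,L-1\}\Big\}. \tag{5.2}$$

Choose $\vartheta\in(B^{-1/k},1/L)$. Construct $\Gamma\subseteq[0,1]$ by repeatedly keeping $L$ equally spaced subintervals of relative length $\vartheta$, including one at each end. On each gap of level $l$ let $h'$ be a rescaled copy of a fixed smooth bump, positive inside the gap and flat at its ends, with integral $B^{-l}(B-L)/(B-1)$. Put $h'=0$ on $\Gamma$. Outside $[0,1]$ let $h'$ be smooth, positive, and flat at $0$ and $1$.

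On the gaps of level $l$, the derivatives of $h'$ of order $\le k-1$ are $O(B^{-l}\vartheta^{-kl})$, which tends to zero. So $h'$ is of class $C^{k-1}$. With $h(0)=0$, summing the integrals over the gaps gives (5.2).

*Assume* (i). Put $p=\min\{m_1,\nu\}$, $L=2$ and $B=2^p$. Let $F(x)=(x_1,\dots,x_p)$, with the last component repeated if $m_1>p$, and let

$$g(x)=-\sum_{i=1}^p2^{i-1}h(x_i).$$

Then $\Sigma=\Gamma^p\times R^{\nu-p}$ and $d=(1,\dots,1)$ satisfy (5.1). Expansion in base $B$ shows that $g(\Sigma)=[-1,0]$.

*Assume* (ii). Put

$$\rho=m_1-2,\quad e=\nu-m_1+1,\quad M=2^e,\quad B=16^\rho M^2=4^{\nu+m_1-3},\quad\beta=B^{-1/2}.$$

Then $B>16^k$, $\beta<4^{-k}$ and $M\beta=4^{-\rho}\le1/4$. Let $h$ and $\Gamma$ belong to $L=16$ and this $B$. Choose $\theta<1/4$ with $\theta^k>\beta$.

Construct a self-similar Cantor set $Z\subseteq R^e$ by placing $4^e=M^2$ disjoint closed cubes of relative side $\theta$ in the interior of each cube. Label the subcubes $Q$ of each cube by the pairs

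$$j(Q)=(j_1(Q),j_2(Q))\in\{0,\dots,M-1\}^2.$$

For each cube $Q$ of level $l(Q)\ge1$ choose smooth functions $\chi_Q,\hat\chi_Q$ with values in $[0,1]$, obtained from two fixed ones by scaling and translation, such that:

- $\chi_Q=1$ near $Q$, and $\hat\chi_Q=1$ on $\operatorname{supp}\chi_Q$;
- $\operatorname{supp}\hat\chi_Q$ lies in the parent cube of $Q$, and these supports are disjoint for different cubes of the same level.

Define

$$Y=\sum_Q\beta^{l(Q)}j(Q)\chi_Q,\qquad W=\sum_Q\beta^{2l(Q)}\big(Mj_1(Q)+j_2(Q)\big)\hat\chi_Q .$$

The terms of level $l$ together have $C^k$ norm $O(\beta^l\theta^{-kl})$, and each term is locally constant near $Z$. Hence $Y:R^e\to R^2$ and $W:R^e\to R$ are of class $C^k$, and their derivatives vanish on $Z$.

We assert that, for $z_0\in Z$, $z\in R^e$ and $s\in R$,

$$Y(z)+(s,s)>Y(z_0)\quad\text{implies}\quad W(z)+4M^2s^2\ge W(z_0). \tag{5.3}$$

The cubes $Q$ with $z\in\operatorname{supp}\chi_Q$ form a nested sequence of levels $1,2,\dots$, possibly finite or empty. If it is not infinite, continue it by cubes with the label $(0,0)$. It then determines a point $\hat z\in Z$ with $Y(z)\le Y(\hat z)$ and $W(z)\ge W(\hat z)$. Thus we may assume that $z\in Z$, and also that $W(z)<W(z_0)$.

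Let $l$ be the first level at which the labels $j$ of $z$ and $j^0$ of $z_0$ differ. Since $\beta^{-2}\ge M^2$, we have

$$Mj_1+j_2<Mj^0_1+j^0_2\qquad\text{and}\qquad W(z_0)-W(z)\le M^2\beta^{2l}.$$

In particular $j_i<j_i^0$ for some $i\in\{1,2\}$. Therefore

$$s>Y_i(z_0)-Y_i(z)\ge\beta^l\Big(1-\frac{(M-1)\beta}{1-\beta}\Big)\ge\frac{\beta^l}2 ,$$

which proves (5.3).

Finally write $x=(u,z,s)\in R^\rho\times R^e\times R=R^\nu$, and put

$$F(x)=\big(u,\ Y(z)+(s,s)\big),\qquad g(x)=-M^2\sum_{i=1}^\rho16^{i-1}h(u_i)-W(z)-4M^2s^2 .$$

Let $\Sigma=\Gamma^\rho\times Z\times\{0\}$ and $d=((1,\dots,1),0,1)$. On $\Sigma$ the function $-g$ runs through all expansions in base $B$, so $g(\Sigma)=[-1,0]$. The first two properties in (5.1) are clear. The third follows from (5.3), because $h$ is strictly increasing and $\rho\ge1$ ∎

Theorems 4.1 and 5.1 together give the following result.

**Corollary 5.2.** *Let $K_1=R_+^{m_1}$. Let $\kappa$ be the least positive integer $k$ such that, for every $C^k$ mapping $f$ and almost every $b$, all local solutions of $(\mathrm P_b)$ are normal. Then $\kappa=\nu$ if $m_1\ge\nu$, and*

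$$\max\Big\{m_1,\ \Big\lceil\frac{\nu+m_1-3}{2}\Big\rceil\Big\}\ \le\ \kappa\ \le\ \Big\lceil\frac{\nu+m_1}{2}\Big\rceil\qquad\text{if }3\le m_1\le\nu .$$
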